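# SHARP COMPLEXITY ORDERS FOR A CORRECTED PRIMAL-DUAL ALGORITHM, WITH ACCELERATION FOR TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Li, Li and Wu follows a primal-dual step with combination parameter $\eta$ by a correction with constant step size $\alpha$. We ask whether $\eta$ and the correction can change the order of its complexity. Let the singular values of the scaled coupling matrix lie in $[\ell,L]$ with $0<L\le1$, and let an error bound hold with constant $\kappa\ge 2/L$. For $0\le\eta\le1$, $\eta L^2<1$ and $0<\alpha\le1$, we prove that the worst-case asymptotic number of iterations per digit of accuracy is, up to absolute constants,
$$\frac1\alpha\Big(\frac1{1-\eta L^2}+(1-\eta\ell^2)\kappa^2\Big).$$
For a tight frame ($\ell=L$), suitable constant parameters therefore give the order $\kappa$ instead of $\kappa^2$, without restarts. Without an error bound, constant parameters chosen for a horizon $t$ give the non-ergodic rate $O(\sqrt{\ln t}/t)$ on tight frames. For the residual, this order is optimal within the above parameter range. Padding extends both accelerated rates to arbitrary coupling matrices at the cost of one extra dual vector.

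**Key words:** *saddle-point problem, primal-dual algorithm, correction step, tight frame, error bound, convergence rate*

**Mathematics Subject Classification:** *90C25, 90C60, 65K10*

## 1 Introduction

We study the computation of a saddle point of
$$\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y),\qquad (x,y)\in\mathcal X\times\mathcal Y. \tag{1.1}$$
Here $A\in\Re^{m\times n}$, the functions $\theta_1,\theta_2$ are real-valued and convex, and $\mathcal X,\mathcal Y$ are closed convex sets. We assume that the set $\Omega^*$ of saddle points is nonempty.

Building on the unit-step corrections of He and Yuan [7], Li, Li and Wu [11] proposed the prediction
$$\begin{aligned}
\tilde x^k&:=\arg\min\{\Phi(x,y^k)+\tfrac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\
\bar x^k&:=\tilde x^k+\eta(\tilde x^k-x^k),\\
\tilde y^k&:=\arg\max\{\Phi(\bar x^k,y)-\tfrac s2\|y-y^k\|^2\mid y\in\mathcal Y\},
\end{aligned}\tag{1.2}$$
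followed by the correction
$$\begin{pmatrix}x^{k+1}\\y^{k+1}\end{pmatrix}:=\begin{pmatrix}x^k\\y^k\end{pmatrix}-\alpha\begin{pmatrix}I&\frac1rA^T\\ \frac\eta sA&I\end{pmatrix}\begin{pmatrix}x^k-\tilde x^k\\y^k-\tilde y^k\end{pmatrix}.\tag{1.3}$$
We call this Algorithm 1. They proved convergence, with the non-ergodic rate $o(1/\sqrt t)$, when
$$-1\le\eta\le1,\qquad rs>\tfrac14(1+\eta)^2\|A\|^2 \tag{1.4}$$
and $0<\alpha\le\sigma$. Their explicit constant $\sigma$ lies in $(0,2)$ and can be taken larger than $1$ if $rs>\|A\|^2$.

Work on the combination parameter has mostly concerned the admissible step sizes; see [7, 10, 11] and, for the uncorrected iteration, [3, 16]. Linear convergence of methods of this type under an error bound was established in [8, 10]. If $\kappa$ is the error bound constant, the usual contraction argument gives order $\kappa^2$ iterations per digit. For the Chambolle–Pock method [5] this order is tight [12]. The experiments in [11, Table 1] give no reason to expect more from $\eta$: the iteration counts hardly change as it runs through $[-1,1]$.

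The order $\kappa$ is attained for linear programming by restarting an averaged iteration [1] or a Halpern iteration [13]; see also [6] for restarts on convex problems. Constant-parameter acceleration is known for strongly convex–strongly concave problems [5] and unconstrained bilinear games [2]. Without an error bound, iteration-dependent momentum gives the residual rates $O(1/t)$ [9] and $o(1/t)$ [4].

This leaves a question about (1.2)–(1.3) itself: *can the combination parameter and the correction change the order of the complexity, and for which matrices?* The answer involves the smallest singular value of $A$, which does not appear in (1.4). We call $A$ a *tight frame* if $AA^T$ or $A^TA$ is a positive multiple of the identity. Wavelet tight frames and subsampled orthogonal transforms are standard examples in imaging.

Our results are the following.

(1). For $0\le\eta\le1$, $0<\alpha\le1$, $rs\ge\|A\|^2$ and $rs>\eta\|A\|^2$, we determine the worst-case linear rate under an error bound, up to absolute constants (Theorems 4.5 and 5.2).

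(2). Let the singular values of $A$ lie in $[\varrho,1]$, and let the error bound constant be $\kappa_0\ge2$. The best worst-case complexity over all parameters satisfying (1.4) and $0<\alpha\le2$ has order $\kappa_0+(1-\varrho^2)\kappa_0^2$ (Theorem 5.3). Thus the unmodified algorithm is accelerated on tight frames.

(3). On tight frames, with no error bound, constant parameters chosen for a horizon $t$ give a residual and a gap of order at most $\sqrt{\ln t}/t$. For the residual, this is optimal over the parameters in (1) (Theorems 4.6 and 5.4).

(4). For arbitrary $A$, padding gives a stationary algorithm with both accelerated rates. It needs the same proximal steps and matrix-vector products as the Chambolle–Pock method, and its only extra state is one dual vector (Corollary 4.7).

The order in (4) under an error bound matches that of restarted methods. The new point is that neither restarts nor varying parameters are needed. Convexity is essential: for rectangular tight frames the acceleration fails if subdifferentials are replaced by general monotone operators (Remark 5.5).

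Section 2 fixes the notation, and Section 3 describes the parameters and the padded algorithm. Upper bounds are proved in Section 4 and matching lower bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

We replace $(x,y)$ by $(\sqrt r\,x,\sqrt s\,y)$ and put $B:=A/\sqrt{rs}$. Unless stated otherwise, all quantities refer to these scaled variables. Absorbing the constraints into closed proper convex functions $f$ and $g$, we have $\Phi(x,y)=f(x)-y^TBx-g(y)$, and (1.2) reads
$$\tilde x^k=\operatorname{prox}_f(x^k+B^Ty^k),\qquad 
\tilde y^k=\operatorname{prox}_g\big(y^k+\eta Bx^k-(1+\eta)B\tilde x^k\big).\tag{2.1}$$
The starting point is arbitrary. Write $u=(x,y)$ and define
$$T(u):=(\partial f(x)-B^Ty)\times(\partial g(y)+Bx),\qquad Q:=\begin{pmatrix}I&B^T\\ \eta B&I\end{pmatrix}.$$
Then $\Omega^*=T^{-1}(0)$. The optimality conditions of (2.1), together with (1.3), give
$$d^k:=u^k-\tilde u^k,\qquad v^k:=Qd^k\in T(\tilde u^k),\qquad u^{k+1}=u^k-\alpha v^k.\tag{2.2}$$
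The number $\|v^k\|$ is the residual used in [11, Section 4.4]. Subscripts $x$ and $y$ denote blocks, and $\Delta$ is the forward difference, so that $\Delta v^k=v^{k+1}-v^k$. We set $R_k:=\operatorname{dist}(u^k,\Omega^*)$.

The *error bound* with constant $\kappa\ge1$ is
$$\operatorname{dist}(u,\Omega^*)\le\kappa\|v\|\qquad\text{whenever } v\in T(u).\tag{2.3}$$
Our upper bounds use it only at the predictors, which stay in a bounded set. On bounded sets it holds, for example, for piecewise linear-quadratic $f$ and $g$ [15].

Given the parameters and a class of problems, let $q$ be the supremum of $\limsup_k R_k^{1/k}$ over the class and all starting points. We measure complexity by
$$\mathcal N:=1/(1-q),$$
with $\mathcal N=\infty$ if $q\ge1$. The symbol $\asymp$ means equality up to positive absolute factors.

**Lemma 2.1.** *Let $\|B\|\le1$, $|\eta|\le1$ and $u^*\in\Omega^*$. Then*
$$\|\tilde u^k-u^*\|\le5\|u^k-u^*\|,\qquad\|v^k\|\le12\|u^k-u^*\|.$$
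*Moreover, both $|\Phi(\tilde u^k)-\Phi(u^*)|$ and the gap $\Phi(\tilde x^k,y^*)-\Phi(x^*,\tilde y^k)$ are at most $5\|v^k\|\,\|u^k-u^*\|$.*

*Proof.* Proximal maps are nonexpansive, and $u^*$ is its own predictor. Hence (2.1) gives $\|\tilde x^k-x^*\|\le\sqrt2\|u^k-u^*\|$ and $\|\tilde y^k-y^*\|\le3\sqrt2\|u^k-u^*\|$. Since $\|Q\|\le2$, the first two assertions follow. By (2.2) and convexity,
$$\Phi(\tilde u^k)-\Phi(x^*,\tilde y^k)\le\langle v_x^k,\tilde x^k-x^*\rangle,\qquad
\Phi(\tilde x^k,y^*)-\Phi(\tilde u^k)\le\langle v_y^k,\tilde y^k-y^*\rangle.$$
Their sum bounds the gap. Combining each with $\Phi(x^*,\tilde y^k)\le\Phi(u^*)\le\Phi(\tilde x^k,y^*)$ bounds $|\Phi(\tilde u^k)-\Phi(u^*)|$. $\square$

## 3 The Parameters and a Padded Primal-Dual Algorithm

Suppose that the $\min\{m,n\}$ singular values of $B$ lie in $[\ell,L]$, where $0\le\ell\le L$. Our upper bounds use the following condition.

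**Condition on the Parameters:**
$$0\le\eta\le1,\qquad0<\alpha\le1,\qquad 0<L\le1,\qquad\eta L^2<1.\tag{3.1}$$
The rates depend on the two numbers
$$\delta:=1-\eta L^2,\qquad\gamma:=1-\eta\ell^2,\qquad 0<\delta\le\gamma\le1.$$
For a tight frame they coincide. Both can then be made small by taking $\eta\|A\|^2/(rs)$ close to $1$.

Any problem with $\|B\|\le1$ can be put in this situation by a padding due to O'Connor and Vandenberghe [14]. Add a primal variable $x'\in\Re^m$ constrained to be zero, and replace $B$ by
$$\hat B:=\big(B\quad(I-BB^T)^{1/2}\big),\qquad\text{so that }\hat B\hat B^T=I.$$
The saddle points become $(x^*,0,y^*)$. The error bound keeps its constant, because deleting the $x'$-block of a padded residual leaves an element of $T(x,y)$.

Apply Algorithm 1 with $\alpha=1$ to the padded problem, starting from $(x^0,0,y^0)$. Its primal iterate $\hat x^k$ satisfies $\hat x^{k+1}=(\tilde x^k,0)+\hat B^T(\tilde y^k-y^k)$. In terms of $w^k:=\hat B\hat x^k$, the square root disappears.

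**Algorithm 2: The padded form of Algorithm 1.**

**Step 0.** Choose $\eta\in[0,1)$ and $(x^0,y^0)$. Set $w^0:=Bx^0$ and $\tilde x^0:=\operatorname{prox}_f(x^0+B^Ty^0)$.

**Step 1.** For $k=0,1,\dots$, compute
$$\begin{aligned}
\tilde y^k&:=\operatorname{prox}_g\big(y^k+\eta w^k-(1+\eta)B\tilde x^k\big),\\
y^{k+1}&:=\tilde y^k+\eta(B\tilde x^k-w^k),\\
w^{k+1}&:=B\tilde x^k+\tilde y^k-y^k,\\
\tilde x^{k+1}&:=\operatorname{prox}_f\big(\tilde x^k+B^T(y^{k+1}+\tilde y^k-y^k)\big).
\end{aligned}$$

**Remark 3.1.** Each iteration uses one product with $B$ and one with $B^T$. For $\eta=0$, Algorithm 2 is the Chambolle–Pock method with extrapolation in $y$.

**Remark 3.2.** One special case connects $\eta$ with a known form of momentum. Take $B=I$ and $\alpha=1$ in Algorithm 1, and let
$$J\zeta:=\tfrac12\zeta+\tfrac12(2\operatorname{prox}_f-I)\big(\zeta+2\operatorname{prox}_g(-\zeta)\big)$$
be the Douglas–Rachford map. Substitution shows that $\zeta^k:=\bar x^k-y^k$ satisfies
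$$\zeta^{k+1}=J\zeta^k+\eta\,(J\zeta^k-2J\zeta^{k-1}+\zeta^{k-1}),\qquad k\ge1.$$
This is Kim's recursion [9] with its coefficient $k/(k+2)$ frozen at $\eta$. We do not use this identity below.

## 4 Convergence Analysis

Throughout this section we assume (3.1). The main step is to bound $\sum_k\|v^k\|^2$ in terms of
$$W_k:=\gamma R_k^2+\delta^{-1}\|v^k\|^2.$$
The small factor $\gamma$ in front of the squared distance is the source of the acceleration.

### 4.1 Contraction properties

Define
$$G:=Q+Q^T-\alpha Q^TQ=G_1+(1-\alpha)Q^TQ,\qquad G_1:=\begin{pmatrix}I-\eta^2B^TB&0\\0&I-BB^T\end{pmatrix}.$$
Then $G\succeq G_1\succeq0$, and $\|d\|_G^2:=d^TGd$ satisfies
$$\|d\|_G^2\ge\delta\|d_x\|^2+(1-\alpha)\|Qd\|^2.\tag{4.1}$$
By (2.2), we have the subgradients
$$p^k:=v_x^k+B^T\tilde y^k\in\partial f(\tilde x^k),\qquad h^k:=v_y^k-B\tilde x^k\in\partial g(\tilde y^k).$$
Consequently,
$$a_k:=\langle\Delta p^k,\Delta\tilde x^k\rangle\ge0,\qquad b_k:=\langle\Delta h^k,\Delta\tilde y^k\rangle\ge0.$$

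The first lemma is the calculation behind [11, Theorems 4.4 and 4.8], with $a_k$ and $b_k$ retained.

**Lemma 4.1.** *For every $u^*\in\Omega^*$,*
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\alpha\|d^k\|_G^2,\tag{4.2}$$
$$\alpha\big(\|v^k\|^2-\|v^{k+1}\|^2\big)=2(a_k+b_k)+\|\Delta d^k\|_G^2.\tag{4.3}$$

*Proof.* Expand $\|u^k-u^*-\alpha v^k\|^2$ and use $\langle v^k,\tilde u^k-u^*\rangle\ge0$ to get (4.2). Since $\Delta\tilde u^k=-\alpha v^k-\Delta d^k$,
$$a_k+b_k=\langle\Delta v^k,\Delta\tilde u^k\rangle=-\alpha\langle\Delta v^k,v^k\rangle-\langle Q\Delta d^k,\Delta d^k\rangle.$$
Inserting this into $\|v^k\|^2-\|v^{k+1}\|^2=-2\langle\Delta v^k,v^k\rangle-\|Q\Delta d^k\|^2$ gives (4.3). $\square$

Thus $R_k$, $\|v^k\|$ and $W_k$ are nonincreasing. Summation and (4.1) yield
$$\alpha\sum_{k\ge0}\|d^k\|_G^2\le R_0^2,\tag{4.4}$$
$$\sum_{k\ge0}\Big(2(a_k+b_k)+\delta\|\Delta d_x^k\|^2+(1-\alpha)\|\Delta v^k\|^2\Big)\le\alpha\|v^0\|^2.\tag{4.5}$$
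In particular, $d_x^k\to0$.

### 4.2 Summability of the residuals

We first control the block of smaller dimension.

**Lemma 4.2.** *If $n\le m$, then $\alpha\sum_{k\ge0}\|v_x^k\|^2\le2W_0$. If $m\le n$, then $\alpha\sum_{k\ge0}\|v_y^k\|^2\le2W_0$.*

*Proof.* Put $P:=I-\eta B^TB\succ0$. From $v^k=Qd^k$,
$$v_x^k-B^Tv_y^k=Pd_x^k,\qquad v_y^k-Bv_x^k=(I-BB^T)d_y^k-(1-\eta)Bd_x^k.\tag{4.6}$$
Since $p^k=d_x^k+B^Ty^k$, we have $\Delta p^k=\Delta d_x^k-\alpha B^Tv_y^k$. Also, $\Delta\tilde x^k=-\alpha v_x^k-\Delta d_x^k$. Taking the inner product of these two vectors gives
$$\alpha^2\langle Bv_x^k,v_y^k\rangle=a_k+\|\Delta d_x^k\|^2+\alpha\langle\Delta d_x^k,Pd_x^k\rangle.$$
The last inner product is at most $\frac12(\|d_x^{k+1}\|_P^2-\|d_x^k\|_P^2)$. Using (4.5) and $d_x^k\to0$, we obtain
$$\limsup_{N\to\infty}\ \alpha\sum_{k<N}\langle Bv_x^k,v_y^k\rangle\le\delta^{-1}\|v^0\|^2.\tag{4.7}$$

Suppose $n\le m$. Then $P\preceq\gamma I$ and $P\preceq I-\eta^2B^TB$, so
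$$\|v_x^k\|^2\le\|v_x^k-B^Tv_y^k\|^2+2\langle Bv_x^k,v_y^k\rangle\le\gamma\|d^k\|_G^2+2\langle Bv_x^k,v_y^k\rangle.$$

Suppose $m\le n$. Then $0\preceq I-BB^T\preceq\gamma I$. Moreover $1-\eta\le\delta\le\gamma$, so $(1-\eta)^2B^TB\preceq\gamma(I-\eta^2B^TB)$. By (4.6),
$$\|v_y^k\|^2\le\|v_y^k-Bv_x^k\|^2+2\langle Bv_x^k,v_y^k\rangle\le2\gamma\|d^k\|_G^2+2\langle Bv_x^k,v_y^k\rangle.$$

In either case, sum over $k$ and apply (4.4) and (4.7). $\square$

The other block can have a component in the kernel of $B$ or $B^T$, which this argument does not control. Function values show that the two blocks nevertheless have comparable sums.

**Lemma 4.3.** *For $N\ge1$, let $X:=\alpha\sum_{k<N}\|v_x^k\|^2$ and $Y:=\alpha\sum_{k<N}\|v_y^{k+1}\|^2$. Then*
$$|X-Y|\le7W_0+\tfrac12(X+Y).$$

*Proof.* Convexity gives
$$0\le f(\tilde x^{k+1})-f(\tilde x^k)-\langle p^k,\Delta\tilde x^k\rangle\le a_k,$$
$$0\le g(\tilde y^k)-g(\tilde y^{k+1})+\langle h^{k+1},\Delta\tilde y^k\rangle\le b_k.$$
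The increment of $\langle\tilde y^k,B\tilde x^k\rangle$ is $\langle\tilde y^k,B\Delta\tilde x^k\rangle+\langle\Delta\tilde y^k,B\tilde x^{k+1}\rangle$. Hence, for some $e_k\in[0,a_k+b_k]$,
$$\Phi(\tilde u^{k+1})-\Phi(\tilde u^k)=\langle v_x^k,\Delta\tilde x^k\rangle-\langle v_y^{k+1},\Delta\tilde y^k\rangle+e_k.$$
Because $d_y^k=v_y^k-\eta Bd_x^k$, we have
$$\Delta\tilde x^k=-\alpha v_x^k-\Delta d_x^k,\qquad\Delta\tilde y^k=-\alpha v_y^{k+1}-(1-\alpha)\Delta v_y^k+\eta B\Delta d_x^k.$$
Substituting and summing, we get
$$\begin{aligned}X-Y={}&\big[\Phi(\tilde u^0)-\Phi(\tilde u^N)\big]+\sum_{k<N}e_k+(1-\alpha)\sum_{k<N}\langle v_y^{k+1},\Delta v_y^k\rangle\\&-\sum_{k<N}\langle v_x^k+\eta B^Tv_y^{k+1},\Delta d_x^k\rangle.\end{aligned}$$
We bound the four terms in absolute value.

1) Let $u^*$ be the projection of $u^0$ onto $\Omega^*$. By Lemmas 2.1 and 4.1, the first term is at most $10\|v^0\|R_0\le5(\delta R_0^2+\delta^{-1}\|v^0\|^2)\le5W_0$.

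2) By (4.5), the second is at most $\frac12\|v^0\|^2\le\frac12W_0$.

3) The third equals $\frac{1-\alpha}2\big(\|v_y^N\|^2-\|v_y^0\|^2+\sum_{k<N}\|\Delta v_y^k\|^2\big)$. By (4.5) and $\|v^N\|\le\|v^0\|$, it is at most $\frac12\|v^0\|^2\le\frac12W_0$.

4) By (4.5), $\sum_k\|\Delta d_x^k\|^2\le\alpha W_0$. The Cauchy–Schwarz inequality bounds the fourth term by $\sqrt{2(X+Y)W_0}\le\frac12(X+Y)+W_0$.

Adding these bounds proves the lemma. $\square$

**Theorem 4.4.** *Under (3.1), for every $j\ge0$,*
$$\alpha\sum_{k\ge j}\|v^k\|^2\le23\big(\gamma R_j^2+\delta^{-1}\|v^j\|^2\big).\tag{4.8}$$

*Proof.* The iteration is stationary, so we may take $j=0$. Lemmas 4.2 and 4.3 give
$$X+Y=2\min\{X,Y\}+|X-Y|\le11W_0+\tfrac12(X+Y).$$
Thus $X+Y\le22W_0$. Let $N\to\infty$ and add $\alpha\|v_y^0\|^2\le W_0$. $\square$

### 4.3 Linear convergence rate

**Theorem 4.5.** *Assume (3.1), and let (2.3) hold at the predictors. Put*
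$$K:=\frac1\alpha\Big(\frac1\delta+\gamma\kappa^2\Big).$$
*Then $W_k\le2\cdot2^{-k/(368K)}W_0$ for all $k$. The iterates converge to some $u^\infty\in\Omega^*$, with $\|u^k-u^\infty\|\le2R_k$.*

*Proof.* Since $d^k=(d_x^k,-\eta Bd_x^k)+(0,v_y^k)$ and $\kappa\ge1$,
$$R_k\le\|d^k\|+\kappa\|v^k\|\le\sqrt2\|d_x^k\|+2\kappa\|v^k\|.$$
Therefore $W_k\le4\gamma\|d_x^k\|^2+(8\gamma\kappa^2+\delta^{-1})\|v^k\|^2$. By (4.1), (4.4) started at $j$, and (4.8),
$$\alpha\sum_{k\ge j}W_k\le\frac{4\gamma R_j^2}{\delta}+23\Big(8\gamma\kappa^2+\frac1\delta\Big)W_j\le184\,\alpha KW_j.$$
Monotonicity of $W_k$ gives $(t+1)W_{j+t}\le184KW_j$. Hence $W_k$ is at least halved every $\lfloor368K\rfloor$ iterations.

Finally, (4.2) shows that all iterates after $u^k$ lie within $R_k$ of the projection of $u^k$ onto $\Omega^*$. Since $R_k\to0$, the last assertion follows. $\square$

For a tight frame and $\alpha=1$, we have $K=\delta^{-1}+\delta\kappa^2$. This equals $2\kappa$ at $\delta=1/\kappa$, and missing that value by a factor $\lambda\ge1$ increases $K$ by at most the factor $\lambda$.

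### 4.4 Convergence rate in non-ergodic sense

No error bound is needed in the next theorem.

**Theorem 4.6.** *Under (3.1), for every $t\ge1$,*
$$\|v^t\|^2\le\frac{46}{\alpha t}\Big(\gamma R_0^2+\delta^{-1}e^{-\alpha\delta t/46}\|v^0\|^2\Big).\tag{4.9}$$
*In particular, let $A$ be a tight frame and $\alpha=1$. Given $t\ge2$ with $92\ln t\le t/2$, choose the parameters so that $\gamma=\delta=92\ln t/t$. Then, with absolute constants and for every $u^*\in\Omega^*$,*
$$\|v^t\|=O\Big(\frac{\sqrt{\ln t}}t\Big)R_0,\qquad
\Phi(\tilde x^t,y^*)-\Phi(x^*,\tilde y^t)=O\Big(\frac{\sqrt{\ln t}}t\Big)\|u^0-u^*\|^2.$$

*Proof.* Set $S_j:=\alpha\sum_{k\ge j}\|v^k\|^2-23\gamma R_0^2$. By (4.8) and $R_j\le R_0$,
$$S_j\le\frac{23}\delta\|v^j\|^2=\frac{23}{\alpha\delta}(S_j-S_{j+1}).$$
Thus $S_{j+1}\le(1-\alpha\delta/23)S_j$, and so $S_j\le23\delta^{-1}e^{-\alpha\delta j/23}\|v^0\|^2$. For $j=\lceil t/2\rceil$, monotonicity of the residual gives
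$$\tfrac12\alpha t\|v^t\|^2\le S_j+23\gamma R_0^2.$$
This proves (4.9). For the stated choice of $\delta$, the exponential in (4.9) equals $t^{-2}$. Both remaining assertions now follow from Lemma 2.1 and (4.2). $\square$

**Corollary 4.7.** *Let $B$ be any matrix with $\|B\|\le1$.*

*(a) If (2.3) holds and $\eta=1-1/\kappa$, then Algorithm 2 satisfies*
$$\operatorname{dist}(\tilde u^k,\Omega^*)\le86\,\kappa\,2^{-k/(1472\kappa)}R_0.$$

*(b) If $t$ is as in Theorem 4.6 and $\eta=1-92\ln t/t$, then $\operatorname{dist}(0,T(\tilde u^t))=O(\sqrt{\ln t}/t)R_0$, and the gap bound of that theorem holds.*

*Proof.* The padded problem has $\ell=L=1$, so $\gamma=\delta=1-\eta$. In (a), $K=2\kappa$, and Lemma 2.1 gives $W_0\le145\kappa R_0^2$ and $\operatorname{dist}^2(\tilde u^k,\Omega^*)\le25\kappa W_k$. Apply Theorem 4.5. Part (b) is Theorem 4.6 for the padded problem. $\square$

## 5 Worst-Case Examples

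One family of problems in the plane supplies all the lower bounds.

### 5.1 A bilinear problem on two lines

For $0<\beta\le a$, let $\mathrm P(a,\beta)$ be the problem with coupling matrix $aI_2$ and $\theta_1=\theta_2=0$. The sets $\mathcal X$ and $\mathcal Y$ are the lines spanned by unit vectors $\mathbf e$ and $\mathbf e'$, where $a\,\mathbf e^T\mathbf e'=\beta$.

If $u=(\xi\mathbf e,\xi'\mathbf e')$ and $v\in T(u)$, then $\mathbf e^Tv_x=-\beta\xi'$ and $\mathbf e'^Tv_y=\beta\xi$. Hence $\Omega^*=\{0\}$ and $\|u\|\le\|v\|/\beta$.

The iteration is linear. There is a matrix $V$ with $v^k=Vu^k$ and $u^{k+1}=(I-\alpha V)u^k$.

**Lemma 5.1.** *Let $|\eta|\le1$ and $D:=1-\eta a^2>0$. There are absolute constants $c_0\in(0,\frac12]$ and $C_0\ge1$ with the following properties.*

*(a) The matrix $-V$ has an eigenvalue $z$ with $|z|\le D$.*

*(b) If $\beta\le c_0\min\{D,\sqrt D\}$, it has an eigenvalue with $|z|\ge\beta/2$ and $|\operatorname{Re}z|\le C_0\beta^2/D$.*

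*(c) If $\beta\le c_0$ and $D\le c_0\beta$, it has an eigenvalue with $|z|\ge\beta$ and $|\operatorname{Re}z|\le C_0(D+\beta^2)$.*

*Proof.* Let $E:=\operatorname{diag}(\mathbf e,\mathbf e')\in\Re^{4\times2}$ and $\Lambda:=\begin{pmatrix}1&0\\(1+\eta)\beta&1\end{pmatrix}$. Formula (2.1) gives $\tilde u=E\Lambda^{-1}E^TQu$, so
$$V=Q-QE\Lambda^{-1}E^TQ.$$
Put $\chi:=z^2+2z+D$. Then $\det(zI+Q)=\chi^2$. Using $Q(zI+Q)^{-1}Q=Q-zI+z^2(zI+Q)^{-1}$, we find
$$\Lambda-E^TQ(zI+Q)^{-1}QE=\frac1\chi\begin{pmatrix}z(z+D)&-\beta(2z+D)\\ \beta(\chi+\eta z^2)&z(z+D)\end{pmatrix}.$$
Since $\det\Lambda=1$, the matrix determinant lemma gives
$$\det(zI+V)=z^2(z+D)^2+\beta^2(2z+D)\big((1+\eta)z^2+2z+D\big).\tag{5.1}$$
The reciprocals of its four roots sum to $-4/D$. This proves (a).

For (b), put $z=\beta\nu$, $\epsilon=\beta/D$ and $\mu=(1+\eta)\beta^2/D\in[0,1]$. The characteristic equation becomes
$$\nu^2(1+\epsilon\nu)^2+(1+2\epsilon\nu)(1+2\epsilon\nu+\mu\nu^2)=0.$$
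At $\epsilon=0$ it has the simple root $i/\sqrt{1+\mu}$. The implicit function theorem gives a root $i/\sqrt{1+\mu}+O(\epsilon)$, uniformly for $\mu\in[0,1]$.

For (c), put $z=\beta\nu$ and $\epsilon=D/\beta$. The equation becomes
$$\nu^2(\nu+\epsilon)^2+(2\nu+\epsilon)\big((1+\eta)\beta\nu^2+2\nu+\epsilon\big)=0.$$
At $\epsilon=\beta=0$ it has the simple root $2i$. Hence it has a root $2i+O(\epsilon+\beta)$, uniformly in $\eta$. $\square$

Each eigenvalue $z$ of $-V$ gives $q\ge|1+\alpha z|\ge1-\alpha|\operatorname{Re}z|$. Suppose that a class contains $\mathrm P(a_1,\beta)$ and $\mathrm P(a_2,\beta)$, or their direct sum, and that $D_i:=1-\eta a_i^2$ satisfy $0<D_1\le D_2\le1$. Then, for an absolute constant $c>0$,
$$\alpha\mathcal N\ge c\Big(\frac1{D_1}+\frac{D_2}{\beta^2}\Big).\tag{5.2}$$
Indeed, part (a) gives $\alpha\mathcal N\ge1/D_1$. If $\beta\le c_0D_2$, part (b) gives $\alpha\mathcal N\ge D_2/(C_0\beta^2)$. Otherwise $D_2/\beta^2\le1/(c_0^2D_1)$, and the first bound suffices.

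### 5.2 Sharpness of the rates

**Theorem 5.2.** *Assume (3.1) and $\kappa\ge2/L$. Consider all problems that satisfy (2.3) and whose scaled matrix has its singular values in $[\ell,L]$. On this class, Algorithm 1 has*
$$\mathcal N\asymp\frac1\alpha\Big(\frac1{1-\eta L^2}+(1-\eta\ell^2)\kappa^2\Big).$$

*Proof.* Theorem 4.5 gives $q\le2^{-1/(736K)}$. Since $K\ge1$, this implies $\mathcal N=O(K)$.

For the lower bound, use (5.2) with $\beta=1/\kappa$, $a_1=L$ and $a_2=\max\{\ell,1/\kappa\}$. Then $D_1=\delta$. Also $D_2\ge\frac34\gamma$, because either $a_2=\ell$ or $a_2\le\frac12$. $\square$

A discrete gradient has $\ell=0$, so the coefficient of $\kappa^2$ does not depend on $\eta$. This is consistent with the insensitivity reported in [11, Table 1].

We now optimize over the whole range (1.4), including negative $\eta$ and $rs<\|A\|^2$.

**Theorem 5.3.** *Let $0\le\varrho\le1$ and $\kappa_0\ge2$. Consider all problems for which $A$ has its singular values in $[\varrho,1]$ and the error bound holds in the unscaled variables with constant $\kappa_0$. On this class,*
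$$\inf\mathcal N\asymp\kappa_0+(1-\varrho^2)\kappa_0^2,$$
*where the infimum is over $|\eta|\le1$, $r,s>0$ with $rs>(1+\eta)^2/4$, and $0<\alpha\le2$. This order is attained whenever*
$$\alpha=1,\qquad r=s\ge1,\qquad\eta\le1,\qquad\frac\eta{rs}=1-\frac1{\kappa_0}.\tag{5.3}$$

*Proof.* Under (5.3), $r\le\sqrt2$, and the scaled error bound holds with $\kappa=r\kappa_0$. Moreover, $\delta=1/\kappa_0$ and $\gamma\le1/\kappa_0+1-\varrho^2$. Theorem 4.5 gives the upper bound.

For the lower bound, put $\varrho':=\max\{\varrho,1/\kappa_0\}$. In the unscaled variables, take the single problem
$$\mathrm P(1,1/\kappa_0)\oplus\mathrm P(\varrho',1/\kappa_0).$$
With $L:=1/\sqrt{rs}$ and $\beta:=L/\kappa_0$, scaling turns it into $\mathrm P(L,\beta)\oplus\mathrm P(L\varrho',\beta)$.

If $\eta\ge0$, the condition on $rs$ gives $L<2$ and $\eta L^2<1$. Hence (5.2) applies, with $\beta\le2/\kappa_0$ and $D_2\ge1-\varrho'^2\ge\frac34(1-\varrho^2)$. The claim follows from
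$$\frac1{D_1}+\frac{D_2}{\beta^2}\ge\max\Big\{\frac2\beta,\frac{D_2}{\beta^2}\Big\}.$$

If $\eta<0$, the first summand has $D=1-\eta L^2\ge1$ and
$$D/L^2=rs-\eta>\tfrac14(1-\eta)^2\ge\tfrac14.$$
Thus $\beta\le2\sqrt D/\kappa_0$. For $\kappa_0\ge2/c_0$, Lemma 5.1(b) gives $\mathcal N\ge\kappa_0^2/(8C_0)$. For smaller $\kappa_0$, the trivial bound $\mathcal N\ge1$ suffices. $\square$

The choices in (5.3) with $r>1$ satisfy the original assumptions of [11]. The acceleration therefore occurs inside the parameter range already covered there.

The next theorem shows that the logarithm in Theorem 4.6 is needed. The factor $L$ in its statement only fixes the units: for $r=s$ and $\|A\|=1$, the unscaled ratio of residual to initial distance is $\|v^t\|/(LR_0)$.

**Theorem 5.4.** *There are absolute constants $c>0$ and $t_0$ with the following property. For every $t\ge t_0$ and all parameters satisfying (3.1), some problem with $B=LI_2$ and some starting point with $R_0>0$ satisfy*
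$$\|v^t\|\ge c\,\frac{\sqrt{\ln t}}t\,LR_0.$$

*Proof.* Consider $\mathrm P(L,\beta)$, for which $D=\delta$. For every eigenvalue $z$ of $-V$,
$$\max_{u^0\ne0}\frac{\|v^t\|}{R_0}=\|V(I-\alpha V)^t\|\ge|z|\,|1+\alpha z|^t.$$

If $\delta\ge\ln t/(8C_0t)$, take $\beta=L\sqrt{\delta/t}$. For large $t$, Lemma 5.1(b) applies and gives $|\operatorname{Re}z|\le C_0/t$. The ratio is then at least $\frac12\beta(1-C_0/t)^t$, which has the required order.

Otherwise, take $\beta=t^{-1/2}$. For large $t$ we have $\beta\le L$, because $L^2\ge1-\delta$. Lemma 5.1(c) applies and gives $|\operatorname{Re}z|\le(\frac18\ln t+C_0)/t$. Since $1-\xi\ge e^{-2\xi}$ on $[0,\frac12]$, the ratio is at least $e^{-2C_0}t^{-3/4}$, which suffices. $\square$

**Remark 5.5.** The use of function values in Lemma 4.3 cannot be replaced by monotonicity alone. Take $B=(1\ \ 0\ \ 0)$ and $g=0$, and replace $\partial f$ by the monotone map $x\mapsto\kappa^{-1}(0,-x_3,x_2)$. Then $BB^T=1$ and (2.3) holds. On $\ker B$, the resolvent form of Algorithm 1 multiplies squared norms by
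$$\frac{\kappa^2+(1-\alpha)^2}{\kappa^2+1}$$
at every step, whatever $\eta$ is. Its complexity is therefore at least of order $\kappa^2$.

## 6 Conclusions

In the range (3.1), the complexity of the corrected primal-dual algorithm under an error bound is governed by both ends of the singular spectrum of the coupling matrix. When the spectrum is spread out, no parameters satisfying (1.4) and $0<\alpha\le2$ improve the worst-case order $\kappa^2$. For tight frames, the rule (5.3) gives the order $\kappa$, and padding transfers this rate to every matrix. The tuning requires an estimate of $\kappa$ or of the horizon. We have not optimized the absolute constants or tested Algorithm 2 numerically.
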